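# A short proof of the fluctuation bound for varifold estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Boricaud–Buet bound on the mean distance between a kernel varifold estimator and its deterministic counterpart, for samples from a $d$-Ahlfors regular measure in a fixed space $\mathbb R^n$. The main step merges each sample point into its nearest predecessor. For $d\ge3$ we obtain the announced bound for every admissible density kernel $\eta$. For $d=2$ we obtain it when $\eta(0)>0$, and we show that it can fail when $\eta(0)=0$.

## Context

Boricaud and Buet [1, Theorem 2] bound the fluctuation of a varifold estimator in a localized bounded Lipschitz distance. Their proof [2, Propositions 4.3 and 5.8] adapts Dudley's multiscale argument [4] to localized, random test functions. Other proofs of Dudley's rate use nested partitions [9] or, on the torus, Fourier analysis [3]. For the weights alone, Eto and Isobe [5, Appendix B] compare with deterministic weights and use a pointwise density estimate. They treat the remaining empirical term by a one-scale partition, which gives a slower rate than Dudley's.

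We use the same kind of comparison, for both the weights and the matrices, so that all test functions become deterministic. We then bound the empirical term by moving signs along the on-line nearest-neighbour tree of the sample. This tree is classical [6, 7], as are symmetrization [8, Lemma 2.3.1] and the bounding of transport costs by flows on trees (see [9]). We have not found this combination in the literature. It needs no partitions, covering numbers or choice of scales, and it localizes to any set without enlarging it.

## Question

Given $N$ samples from $\mu$, how far is the estimator $W_{r,\delta,N}$, inside a set $B$, from the measure $W_{r,\delta}$ built from $\mu$ itself?

Theorem 1 below gives the bound of [1], including the factors $\mu(B)$, $\tau^{-2}$ and $\min(\delta,r)^{-1}$. It does not need rectifiability, density bounds, or the restrictions of [1] on $B$, $\delta$ and $r$. One correction is necessary: when $d=2$, the dependence on $\tau$ stated in [1] is false for some kernels with $\eta(0)=0$. The last section gives a counterexample, which plays no role in the proof.

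## Statistical framework

The integers $2\le d\le n$ are fixed. Let $X_1,\dots,X_N$, $N\ge2$, be independent with law $\mu$, and let $\mu_N=\frac1N\sum_i\delta_{X_i}$ and $S=\operatorname{supp}\mu$.

**Definition 1** (Ahlfors regularity). The probability measure $\mu$ is $d$-Ahlfors regular with constant $C_0$ if
$$\min(1,t^d/C_0)\le\mu(B(x,t))\le C_0t^d\qquad(x\in S,\ t>0).\tag{1}$$

In [1] the inequalities are imposed only for $t<\operatorname{diam}S$. The lower bound in (1) then follows at once. The upper bound follows after replacing $C_0$ by $5^nC_0$, since at most $5^n$ balls of radius $\frac12\operatorname{diam}S$ centred on $S$ cover $S$. This is the only place where $n$ enters the constants, and it is not needed when $\delta,r<\operatorname{diam}S$.

**Definition 2** (Localized distance). For $B\subset\mathbb R^n$ open, $\beta_B(W,W')$ is the supremum of $|\int f\,d(W-W')|$ over all $f\in C_c(\mathbb R^n\times\mathrm{Sym}_+(n))$ supported in $B\times\mathrm{Sym}_+(n)$ with $\|f\|_\infty\le1$ and $\operatorname{Lip}f\le1$.

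We use the metric $|x-x'|+|M-M'|$ with the Frobenius norm. The operator norm and the other usual product metrics give fewer test functions, so they are covered too. Throughout, $C$ denotes a constant depending only on $d$, $C_0$ and the kernels $\eta,\phi$ introduced below.

## Empirical measure

Set
$$a_N=N^{-1/2}\sum_{m=1}^Nm^{-\frac12-\frac1d}.$$
Then $a_N\ge N^{-1/d}$. Comparison with an integral gives $a_N\le3N^{-1/2}\ln N$ if $d=2$, and $a_N\le\frac{2d}{d-2}N^{-1/d}$ if $d>2$.

**Proposition 1.** *Let $B\subset\mathbb R^n$ be a Borel set, and let $\mathcal G$ be the set of $1$-Lipschitz functions $g:S\to[-1,1]$ vanishing on $S\setminus B$. Then*
$$\mathbb E\sup_{g\in\mathcal G}\Big|\int g\,d(\mu_N-\mu)\Big|\le C\mu(B)\,a_N .$$

*Proof.* Let $(X_i')$ be an independent copy of the sample, and let $(\xi_i)$ be independent uniform signs, independent of both samples. Apply Jensen's inequality, then exchange $X_i$ and $X_i'$ whenever $\xi_i=-1$. This bounds the left-hand side by
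$$\frac1N\,\mathbb E\sup_{g}\Big|\sum_i\xi_i\big(g(X_i)-g(X_i')\big)\Big|\le\frac2N\,\mathbb E\sup_{g}\Big|\sum_i\xi_ig(X_i)\Big|.$$

By (1), $\mu$ has no atoms, so the $X_i$ are almost surely distinct. Give $X_i$ the charge $\xi_i\mathbf 1_B(X_i)$. For $m=N,N-1,\dots,2$, remove $X_m$ and pass its current charge to its nearest neighbour among $X_1,\dots,X_{m-1}$. Ties are broken by the lexicographic order of $\mathbb R^n$, and a point outside $B$ discards whatever it receives. Finally, remove $X_1$ with its charge.

Let $q_{m,i}$ be the charge of $X_i$ when exactly $X_1,\dots,X_m$ remain, and put
$$\ell_1=\mathbf 1_B(X_1),\qquad \ell_m=\mathbf 1_B(X_m)\min_{i<m}|X_m-X_i|\quad(m\ge2).$$
For $g\in\mathcal G$, the sum of the values of $g$ weighted by the current charges starts at $\sum_i\xi_ig(X_i)$ and ends at $0$. Removing $X_m$ changes it by at most $\ell_m|q_{m,m}|$; discarding a charge outside $B$ costs nothing, since $g=0$ there. Hence
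$$\sup_{g\in\mathcal G}\Big|\sum_i\xi_ig(X_i)\Big|\le\sum_{m=1}^N\ell_m|q_{m,m}|.$$

*The charges.* Given the positions, $q_{m,1},\dots,q_{m,m}$ are sums of the signs over fixed disjoint subsets of $\{j:X_j\in B\}$. Thus $\sum_{i\le m}\mathbb E\,q_{m,i}^2\le N\mu(B)$. The first $N-m$ removals do not depend on how the first $m$ points are labelled, so these $m$ charges have the same law. Therefore
$$\mathbb E\,q_{m,m}^2\le N\mu(B)/m .$$

*The lengths.* Let $m\ge2$. Given $X_m$, the probability that $\min_{i<m}|X_m-X_i|>t$ is at most $e^{-(m-1)t^d/C_0}$, by (1). Therefore
$$\mathbb E\,\ell_m^2\le\mu(B)\int_0^\infty2t\,e^{-(m-1)t^d/C_0}\,dt\le C\mu(B)\,m^{-2/d},$$
and the final bound also holds for $m=1$.

By Cauchy–Schwarz, $\mathbb E[\ell_m|q_{m,m}|]\le C\mu(B)N^{1/2}m^{-\frac12-\frac1d}$. Summing over $m$ concludes the proof. ∎

For a single function, the variance is enough. Write $\mathbb E'$ for the conditional expectation given $(X_1,X_2)$.

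**Lemma 1.** *Let $h$ be a bounded measurable function with values in a Euclidean space, possibly depending on $(X_1,X_2)$. Then*
$$\mathbb E'\Big|\int h\,d(\mu_N-\mu)\Big|\le\Big(\frac1N\int|h|^2d\mu\Big)^{1/2}+\frac{4\|h\|_\infty}N .$$

*Proof.* In $\frac1N\sum_i\big(h(X_i)-\int h\,d\mu\big)$, each of the first two terms has norm at most $2\|h\|_\infty/N$. The others are conditionally independent and centred, so their second moments add. ∎

## Density and tangent plane estimators

Let $\eta,\phi:\mathbb R\to\mathbb R_+$ be Lipschitz and supported in $[-1,1]$, with normalizing constants $c_\eta,\sigma_\phi>0$. For $\delta,r>0$ set
$$k(x,y)=\frac{\eta(|y-x|/\delta)}{c_\eta\delta^d},\qquad K(x,y)=\frac{\phi(|y-x|/r)}{\sigma_\phi r^d}\,\frac{y-x}r\otimes\frac{y-x}r .$$
For $0<\tau\le1$, let $\chi_\tau(t)=\min\big(1,(2t/\tau-1)_+\big)$ and $\Phi(t)=\chi_\tau(t)/t$, with $\Phi(0)=0$.

**Definition 3** (Densities, weights and covariance matrices). Set
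$$\theta_\delta(x)=\int k(x,y)\,d\mu(y),\qquad w=\Phi\circ\theta_\delta,\qquad\Sigma(x)=\int K(x,y)w(y)\,d\mu(y).$$
Define $\theta_{\delta,N}$, $w_N$ and $\Sigma_N$ in the same way from $\mu_N$.

In the notation of [1], $w\mu=\nu_\delta$, $w_N\mu_N=\nu_{\delta,N}$, $\Sigma=\Sigma_r(\cdot,\nu_\delta)$ and $\Sigma_N=\Sigma_r(\cdot,\nu_{\delta,N})$.

We record two elementary facts. First, for $a,b\ge0$,
$$0\le\Phi\le\frac1\tau,\qquad|\Phi(a)-\Phi(b)|\le\frac{4|a-b|}{\tau\max(\tau,b)}.\tag{2}$$
For $b\le\tau$ this is the bound $\operatorname{Lip}\Phi\le4/\tau^2$. For $b>\tau$ it follows from
$$b\,(\Phi(a)-\Phi(b))=(b-a)\Phi(a)+\chi_\tau(a)-\chi_\tau(b).$$

Second, $k(x,\cdot)$ vanishes outside $B(x,\delta)$, and $k$ is bounded by $C\delta^{-d}$ and is $C\delta^{-d-1}$-Lipschitz in $x$. The same holds for $K$ with $r$ in place of $\delta$. Integrating over $B(x,\delta)\cup B(x',\delta)$, or over the corresponding balls of radius $r$, we get from (1) and (2) that, on $S$,
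$$\operatorname{Lip}w\le\frac C{\tau^2\delta},\qquad\operatorname{Lip}\Sigma\le\frac C{\tau r},\qquad\int|K(x,y)|\,d\mu(y)\le C\min(1,r^{-d})\le\frac C{1+r}.\tag{3}$$

## Varifold estimators

**Definition 4.** Set $W_{r,\delta}=w\mu\otimes\delta_{\Sigma(x)}$ and $W_{r,\delta,N}=w_N\mu_N\otimes\delta_{\Sigma_N(x)}$.

**Theorem 1.** *Let $\mu$ satisfy (1). If $d=2$, assume that $\eta(0)>0$. There is $M'=M'(d,C_0,\eta,\phi)$ such that, for every open $B\subset\mathbb R^n$ and all $\delta,r>0$, $0<\tau\le1$ and $N\ge2$,*
$$\mathbb E\big[\beta_B(W_{r,\delta,N},W_{r,\delta})\big]\le\frac{M'\mu(B)}{\tau^2\min(\delta,r)}\times\begin{cases}N^{-1/2}\ln N&\text{if }d=2,\\ N^{-1/d}&\text{if }d>2.\end{cases}$$
*If $d=2$ and $\eta(0)=0$, the bound holds with $\ln N+\tau^{-1/2}$ in place of $\ln N$.*

The condition $N^{-1/d}<R_B<1$ of [1] forces $N\ge2$, so the whole range of parameters in [1] is covered.

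*Proof.* Write $\rho=\min(\delta,r)$ and $\varepsilon=N^{-1/d}/\rho$, so that $\varepsilon\le a_N/\rho$. We must bound the expectation by $C\mu(B)a_N/(\tau^2\rho)$.

Two cases are trivial. If $\tau\delta^d>2\|\eta\|_\infty/c_\eta$, both densities are below $\tau/2$ and both measures vanish. If $\varepsilon>\tau$, the total masses over $B$ give $\mathbb E\beta_B\le2\mu(B)/\tau\le2\mu(B)\varepsilon/\tau^2$. Since $(\tau\rho)^d\le\tau\delta^d$, we may therefore assume
$$\tau(1+\rho)\le C,\qquad\varepsilon\le\tau\le1.\tag{4}$$

For a test function $f$, let $g_f(x)=w(x)f(x,\Sigma(x))$. This function does not depend on the sample. The identity
$$w_Nf(\cdot,\Sigma_N)=(w_N-w)f(\cdot,\Sigma_N)+w\big(f(\cdot,\Sigma_N)-f(\cdot,\Sigma)\big)+g_f$$
gives
$$\beta_B(W_{r,\delta,N},W_{r,\delta})\le\underbrace{\int_B|w_N-w|\,d\mu_N}_{I_1}+\underbrace{\frac1\tau\int_B|\Sigma_N-\Sigma|\,d\mu_N}_{I_2}+\underbrace{\sup_f\Big|\int g_f\,d(\mu_N-\mu)\Big|}_{I_3}.$$

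**The weights.** Let $x\in\{X_1,X_2\}$. Apply Lemma 1 to $h=k(x,\cdot)$, for which $\int h^2d\mu\le C\delta^{-d}\theta_\delta(x)$. Together with (2), this gives
$$\mathbb E'|w_N(x)-w(x)|\le\frac C\tau\left(\frac1{\sqrt{N\delta^d\max(\tau,\theta_\delta(x))}}+\frac1{N\delta^d\tau}\right).$$
Since $1/(N\delta^d)\le\varepsilon^d$ and $\varepsilon\le\tau$, the second fraction in the parentheses is at most $\varepsilon$. The first is bounded as follows.

- If $d\ge3$, it is at most $(\varepsilon^d/\tau)^{1/2}\le\varepsilon$.
- If $d=2$ and $\eta(0)>0$, then $\eta\ge c$ on some interval $[0,c]$, and (1) gives $\delta^2\theta_\delta(x)\ge\min(1,\delta)^2/C$. The fraction is thus at most $CN^{-1/2}(1+1/\rho)=C(1+\rho)\varepsilon$.

In both cases,
$$\mathbb E'|w_N(x)-w(x)|\le C(1+\rho)\,\varepsilon/\tau\qquad(x\in\{X_1,X_2\}).\tag{5}$$
By exchangeability and (4),
$$\mathbb EI_1=\mathbb E\big[\mathbf 1_B(X_1)|w_N-w|(X_1)\big]\le C\mu(B)\,\varepsilon/\tau^2 .$$

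**The matrices.** Since $K(X_1,X_1)=0$,
$$(\Sigma_N-\Sigma)(X_1)=\frac1N\sum_{j\ge2}K(X_1,X_j)(w_N-w)(X_j)+\int K(X_1,\cdot)\,w\,d(\mu_N-\mu).$$
Condition on $X_1$. By exchangeability, (5) and (3), the first term has mean norm at most
$$\frac{C(1+\rho)\varepsilon}\tau\int|K(X_1,y)|\,d\mu(y)\le\frac{C\varepsilon}\tau .$$
By Lemma 1 and (1), the second has mean norm at most
$$\frac C\tau\Big(\frac1{\sqrt{Nr^d}}+\frac1{Nr^d}\Big)\le\frac{C\varepsilon}\tau .$$
Hence $\mathbb EI_2=\tau^{-1}\,\mathbb E\big[\mathbf 1_B(X_1)|\Sigma_N-\Sigma|(X_1)\big]\le C\mu(B)\,\varepsilon/\tau^2$.

**The empirical term.** Each $g_f$ vanishes outside $B$. By (2), (3) and (4), on $S$,
$$\|g_f\|_\infty+\operatorname{Lip}g_f\le\frac1\tau+\operatorname{Lip}w+\frac{1+\operatorname{Lip}\Sigma}\tau\le\frac C{\tau^2\rho}.$$
Proposition 1 gives $\mathbb EI_3\le C\mu(B)a_N/(\tau^2\rho)$. Adding the three estimates proves the main assertion.

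Finally, if $d=2$ and $\eta(0)=0$, the first fraction in the estimate of the weights is at most $\varepsilon\tau^{-1/2}$. So (5) and the bounds on $I_1$ and $I_2$ hold with an extra factor $\tau^{-1/2}$, while the bound on $I_3$ is unchanged. ∎

## The kernel condition in dimension two

**Proposition 2.** *For $d=2$, there are $\mu,\eta,\phi$ satisfying the hypotheses of [1, Theorem 2], with $\eta(0)=0$, for which its conclusion fails for every constant $M'$.*

*Proof.* In $\mathbb R^4\times\mathbb R^2$, let $A$ be a round $2$-sphere of radius $1/10$ and centre $x_0$, contained in the unit sphere of $\mathbb R^4\times\{0\}$. Let $T$ be the closed unit disc of $\{0\}\times\mathbb R^2$, and let $\mu$ be the normalized area measure on $A\cup T$. Take
$$\eta(s)=\tfrac12\min\big(|s|-\tfrac12,\,1-|s|\big)_+,\qquad\phi(s)=(1-|s|)_+,\qquad r=\tfrac12,\qquad B=B(x_0,\tfrac12).$$
Let $t\to0$ with $1/t\in\mathbb N$, and put $\delta=\sqrt{1+t^2}$ and $N=t^{-10}$. All implicit constants below are independent of $t$.

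For $x\in A$, we have $|x-y|\le1/5$ if $y\in A$, and $|x-y|^2=1+|y|^2$ if $y\in T$. So on $S$ the function $h=k(x,\cdot)$ does not depend on $x\in A$, and $h(y)\asymp(t^2-|y|^2)_+\mathbf 1_T(y)$. Consequently $\theta_\delta$ and $\theta_{\delta,N}$ take constant values $p$ and $p_N$ on $A$, with
$$p\asymp t^4,\qquad\operatorname{Var}p_N\asymp t^6/N=t^{16}.$$
Choose $\tau=p/2$. Since $\|h\|_\infty/N=o(t^8)$, the Lindeberg central limit theorem applies to $p_N$. The event
$$E=\{t^8\le p_N-p\le2t^8\}$$
therefore has probability bounded away from $0$. On $E$, the weights on $A$ are $w=1/p$ and $w_N=1/p_N$, and $1/p-1/p_N\asymp1$.

For $x\in A$, the kernel $K(x,\cdot)$ vanishes on $T$. By symmetry, $\kappa=\operatorname{tr}\int K(x,\cdot)\,d\mu$ is a positive constant on $A$. Put $\kappa_N(x)=\operatorname{tr}\int K(x,\cdot)\,d\mu_N$ and $\Delta=\int_A|\kappa_N-\kappa|\,d\mu_N$. Lemma 1 gives $\mathbb E\Delta=O(t^5)$, so $\Delta/p\to0$ in probability. On $A$ we have $\operatorname{tr}\Sigma=\kappa/p$ and, on the event $E$, $\operatorname{tr}\Sigma_N=\kappa_N/p_N$.

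Use as test function a small fixed multiple of
$$\big(\tfrac14-|x-x_0|\big)_+\min\big(1,|\operatorname{tr}M-\kappa/p|\big),$$
cut off for large $M$, beyond the supports of both measures. Its integral against $W_{r,\delta}$ is zero. On $E$, its integral against $W_{r,\delta,N}$ is at least $c\,t^{-4}\big(c\,\mu_N(A)-\Delta/p\big)$ for some $c>0$. Since $\mu_N(A)\to\mu(A)>0$ in probability, we get $\mathbb E\beta_B\gtrsim t^{-4}$. The bound in [1] would give
$$\mathbb E\beta_B=O(\tau^{-2}N^{-1/2}\ln N)=O\big(t^{-3}\ln(1/t)\big),$$
a contradiction. ∎

This example concerns only the formulation in [1], which allows every $\tau\in(0,1]$ and imposes no positivity on $\eta$ near $0$.
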